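# Approximate Reductions of Acyclic Attack Graphs That Remain Valid Under Network Redesign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a defender who divides a budget among the nodes of an acyclic attack graph with intermediate losses and heterogeneous returns on investment, and who may also redesign the network. We ask whether the unchanged part of the graph can be reduced once, for all designs and all budgets. Suppose that this part contains no entry node, has sensitivities to investment at most $\rho$, and meets the rest of the system at $k$ ports of sensitivity at least 1. Scale the losses to total at most 1 on every path, and let $R=\log(3/\tau)$. We prove that this part has an acyclic replacement with $(k\rho R/\varepsilon)^{O(k)}$ nodes that preserves the equilibrium loss, in every such design and at every budget, up to a factor $e^\varepsilon$ and an additive term $\tau$. The bound is independent of the size, depth and topology of the original. For designs of depth at most $D$, we show that investment in the unchanged part can instead be confined to one set of $O(k^2D^2\rho^2R^4/\varepsilon^4)$ of its original nodes. Such a set can require $\Omega(k^2D)$ nodes, so the first result cannot be obtained by selecting nodes.

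## I. Introduction

An operator who redesigns a cyber-physical system (CPS) rarely changes all of it. Safeguards or interfaces are added at a few places, and most assets stay as they are. The value of the change nevertheless depends on the whole system, since the defender reallocates her budget and the attacker chooses a new path.

Oruganti, Naghizadeh and Ahmed [1] study this problem as a Stackelberg game on an attack graph, and propose comparing designs on reduced graphs. Their reduction rules cover series, parallel and input patterns, assume a sufficiently large budget, and are applied again after each intervention. This leaves the question of whether an arbitrary subsystem has one small stand-in that serves for every design and every budget. We show that it does, up to any prescribed accuracy.

### A. Contributions and paper overview

Our results concern an acyclic subsystem, or *module*, with no entry nodes and with sensitivities at most $\rho$. It is attached to the rest of the system at $k$ ports of sensitivity at least 1. Losses total at most 1 on each path, and we allow a multiplicative error $e^\varepsilon$ and an additive error $\tau$. Section II gives the definitions.

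*1) Reducing arbitrary modules:* In Section III, we show that every such module has a replacement whose size, for fixed $k$, is polynomial in $\rho$, $1/\varepsilon$ and $\log(1/\tau)$. The replacement is itself an attack graph, and it does not depend on the budget or on the surrounding design. This is an existence result, and we do not analyze its running time.

The main obstacle is depth. A long path may contain arbitrarily many small losses and small failure probabilities, which matter together but are erased by merging similar nodes. We collect them into a few lumps by a random change of variables at each node.

*2) Identifying the assets worth defending:* In Section IV, we consider designs of depth at most $D$. One set of original nodes, of size quadratic in $k$ and $D$, then suffices for all investment inside the module. For fixed parameters, a randomized algorithm finds it in nearly linear time. We show that the quadratic dependence on $k$ is necessary, as is some dependence on $D$, and that exact reductions of bounded size do not exist.

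*3) Implications for design:* In Section V, we apply the reductions to the comparison of interventions and to systems built from several modules.

### B. Related work

Investment games on attack graphs are studied in [3], [4], and reductions for homogeneous sensitivities appear in [2]. Recent work treats adaptive attackers on series-parallel graphs [5] and reductions that retain the attacker's optimal paths [6]. When only the target carries a loss, our game is a form of continuous shortest-path interdiction [7]. We know of no earlier size bound for reductions of general acyclic attack graphs that remain valid under redesign.

Our question is an analogue of vertex sparsification. Terminal cuts can be preserved by graphs of bounded size [8]. For unit vertex capacities, $O(k^3)$ vertices suffice [9], and $O(k^2)$ suffice in acyclic graphs [10]. Approximate sparsifiers for multicommodity flows are studied in [11], and [12] shows that contraction alone cannot give them with bounded size. These results do not account for success probabilities or intermediate losses.

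We borrow several tools. Merging nodes that behave alike in every scenario is the idea of [8], and discretizing the scenarios is used in [11]. Sampling paths from a flow goes back to [13], and rounding to a randomly shifted grid is standard. Section IV combines the theorem of [10] with the level graphs of [14], [15].

## II. The Security Game Framework

### A. The attack graph

An attack graph $\mathcal G$ is a finite directed acyclic graph with a nonempty set of entry nodes. Each node $v$ has a stand-alone loss $L_v\ge0$, a default probability of compromise $p_v^0\in(0,1]$, and a sensitivity $\kappa_v\ge0$. A node with $\kappa_v=0$, such as the target in [1], is called *fixed*. The *depth* of $\mathcal G$ is the largest number of nodes on a path.

A *module* $\mathcal M$ is an acyclic graph consisting of *internal* nodes, which carry these attributes, and $k\ge1$ pairwise nonadjacent *terminals*, which do not. Each terminal is an *input* (no incoming edges) or an *output* (no outgoing edges). A *host* of $\mathcal M$ is an attack graph that contains $\mathcal M$ and satisfies the following conditions.

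- Each terminal is a non-internal node, called a *port*, with sensitivity at least 1. A port may serve as both an input and an output, and then counts twice.
- No internal node is an entry node, and every edge at an internal node belongs to $\mathcal M$.
- The stand-alone losses along any path sum to at most 1.

The last condition fixes the unit of loss. Hosts may otherwise have any size and structure, and they represent the possible designs. We assume that $\mathcal M$ has a host and that its internal sensitivities are at most $\rho$, where $\rho\ge1$.

### B. The security game

Following [1], an investment $x_v\ge0$ lowers the probability of compromising $v$ to $p_v(x_v)=p_v^0e^{-\kappa_vx_v}$. The attacker observes $\mathbf x$ and chooses a path $(v_1,\dots,v_r)$ from an entry node. The resulting loss and the equilibrium loss at budget $B$ are

$$\mathbf L(\mathbf x)=\max_{(v_1,\dots,v_r)}\sum_{j=1}^rL_{v_j}\prod_{h\le j}p_{v_h}(x_{v_h}),\qquad \mathbf L^*_{\mathcal G}(B)=\min_{\sum_vx_v\le B}\mathbf L(\mathbf x).$$

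We let the attacker stop anywhere. Since losses are nonnegative, this agrees with [1] whenever every node can reach the target.

Throughout, $0<\varepsilon\le1$, $0<\tau\le1/2$, $R=\log(3/\tau)$, and $t^+=\max(t,0)$.

## III. Attack Graph Reductions

**Definition 1 (Equivalent modules).** A module $\mathcal M'$ with the same terminals as $\mathcal M$ is *$(\varepsilon,\tau)$-equivalent* to $\mathcal M$ if the following holds for every host $\mathcal G$ of $\mathcal M$. The graph $\mathcal G'$ obtained by substituting $\mathcal M'$ for $\mathcal M$ is acyclic, and for all $B\ge0$,

$$\mathbf L^*_{\mathcal G'}(B)\le e^\varepsilon\big(\mathbf L^*_{\mathcal G}(B)+\tau\big),\qquad \mathbf L^*_{\mathcal G}(B)\le e^\varepsilon\big(\mathbf L^*_{\mathcal G'}(B)+\tau\big).$$

**Theorem 1 (General reduction).** *Every module with $k$ terminals and sensitivities at most $\rho$ has an $(\varepsilon,\tau)$-equivalent module with $(k\rho R/\varepsilon)^{O(k)}$ nodes. Each of these nodes is fixed or has sensitivity at least 1.*

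We present the construction as a sequence of lemmas. Their proofs are in Appendix I.

### A. Port responses

It is convenient to move the attributes onto arcs. A *network* is an acyclic multigraph whose vertices are the terminals and some *junctions*. No arc enters an input or leaves an output. Each arc $e=(u,w)$ has a capacity $c_e\in(0,\infty]$ and a map $\phi_e(t)=a_e+b_et$, with $a_e\ge0$ and $0<b_e\le1$. We require the arcs leaving each input to have total capacity at most 1.

For a positive labelling $V$ of the vertices, define the *tensions* and the *cost* by

$$d_e(V)=\log\frac{\phi_e(V_w)}{V_u},\qquad \operatorname{cost}(V)=\sum_ec_e\,d_e(V)^+,$$

where $\infty\cdot0=0$. A label bounds the expected loss from that point onward, and the cost is the investment needed to enforce these bounds.

A *scenario* is a vector $s\in[\tau,2]^k$. A labelling is *feasible* for $s$ if it equals $s$ on the terminals and is at least $\tau$ everywhere. The *response* $C(s)$ is the least cost of a feasible labelling.

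The module $\mathcal M$ gives a network $\mathcal N$ as follows.

- An internal node $v$ becomes an arc $(v^-,v^+)$ with map $\phi_v(t)=p_v^0(L_v+t)$ and capacity $1/\kappa_v$.
- An edge $(v,w)$ becomes an arc $(v^+,w^-)$ with the identity map and infinite capacity.
- Each input $u$ receives an arc $(u,u^+)$, and each output $w$ receives an arc $(w^-,w)$. These *guards* have the identity map and capacity 1.

Conversely, a network gives a module. A junction becomes a fixed node with $p^0=1$ and $L=0$. An arc becomes $\lceil c_e\rceil$ parallel nodes with $p^0=b_e$, $L=a_e/b_e$ and $\kappa=\lceil c_e\rceil/c_e$. If $c_e=\infty$, it becomes one fixed node with the same $p^0$ and $L$.

**Lemma 1 (Rescaling and truncation).** *Consider any network and any scenario $s$.*

*(a) Let $t\ge0$. Suppose that $V\ge e^{-t}\tau$ at junctions, $V\ge e^{-t}s$ at outputs, and $V\le e^ts$ at inputs. Then some feasible labelling has tensions that exceed those of $V$ by at most $2t$ on arcs leaving inputs, and not at all elsewhere. In particular, $C(s)\le\operatorname{cost}(V)+2kt$.*

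*(b) Some optimal labelling is at most $2+A$, where $A$ is the largest sum of the $a_e$ along a path. For $\mathcal N$, this bound is at most 3, and $C(s)\le kR$.*

From now on, $C$ is the response of $\mathcal N$. We say that a network *adds no connections* if an input reaches an output in it only when it does so in $\mathcal N$.

**Lemma 2 (Substitution).** *Suppose that a network adds no connections and that its response satisfies $C(s)-\delta\le C'(s)\le C(s)$ for every scenario. Then its module is $(\rho\delta,\tau)$-equivalent to $\mathcal M$.*

### B. Path reductions

Fix scenarios $s^1,\dots,s^N$ and an accuracy $\omega\in(0,1)$. We write "poly" for a quantity bounded by an absolute polynomial in $N,k,\rho,R$ and $1/\omega$.

Let $V^i\le3$ be an optimal labelling of $\mathcal N$ for $s^i$. Put $y^i=\log V^i$ and $d_e^i=d_e(V^i)$. For an arc $e=(u,w)$, define

$$\gamma_e^i=\frac{b_eV_w^i}{\phi_e(V_w^i)},\qquad \sigma_e=\log\frac1{b_e}+\sum_{i=1}^N\Big(\log\frac1{\gamma_e^i}+|y_u^i-y_w^i|\Big).$$

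We call $\sigma_e$ the *length* of $e$. Note that $0<\gamma^i_e\le1$ and

$$d_e^i=y_w^i-y_u^i-\log\frac1{b_e}+\log\frac1{\gamma_e^i},\qquad\text{so that } |d^i_e|\le\sigma_e.\tag{1}$$

**Lemma 3 (Path sampling).** *There are $\Lambda=\mathrm{poly}$ and a network $\mathcal N_1$ with the following properties.*

*(a) It consists of the terminals and the union of at most $\Lambda$ paths of $\mathcal N$, with new capacities $\hat c_e\le k$.*

*(b) On each of these paths, the arcs other than the last have total length at most $\Lambda$.*

*(c) Its response and cost satisfy $C(s^i)-\omega\le C_1(s^i)\le\operatorname{cost}_1(V^i)\le C(s^i)+\omega$ for all $i$.*

The paths may still have arbitrarily many arcs, but their total length is now bounded. Put $\bar\sigma_e=1$ on guards and $\bar\sigma_e=\min(1,\sigma_e)$ on the other arcs. Then

$$\Gamma:=1+\sum_{e\in\mathcal N_1}\hat c_e\bar\sigma_e=\mathrm{poly}.$$

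Set $\lambda=\omega/(8(kR+\Gamma))$ and $\eta=\omega\lambda/(48\Gamma)$. Both are at most $1/16$.

### C. Deferring losses

Give each junction $v$ of $\mathcal N_1$ a random change of variables

$$\psi_v(t)=\alpha_v+e^{-\beta_v}t.$$

Here $\alpha_v$ is uniform on $[0,\lambda m_v]$, with $m_v=\min_iV_v^i$, and $\beta_v$ is independent and uniform on $[0,\lambda]$. Set $\psi_v(t)=t$ at inputs and $\psi_v(t)=e^{-\lambda}t$ at outputs. The new labels are

$$W_v^i=\psi_v^{-1}(V_v^i)\in[(1-\lambda)\tau,\;3e^\lambda].$$

Intuitively, $\alpha_v$ is a downstream loss and $e^{-\beta_v}$ is a downstream success probability that have not yet been counted. A short arc usually adds its attributes to these pending amounts and becomes an identity arc. Occasionally it settles them in one lump.

**Lemma 4 (Deferral).** *For every arc $e=(u,w)$ of $\mathcal N_1$, one can jointly sample $\psi_u$ and $\psi_w$, with the distributions above, and a map $\theta(t)=a+bt$ with $0\le a\le3/2$ and $0<b\le1$, so that the following hold.*

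*(a) Every sample satisfies $\phi_e\circ\psi_w\le\psi_u\circ\theta$.*

*(b) Call a sample flat if $e$ joins two junctions, $\psi_u=\phi_e\circ\psi_w$, and $\theta$ is the identity. A sample fails to be flat with probability at most $4\bar\sigma_e/\lambda$.*

*(c) For all $i$, $\ \sum_e\hat c_e\,\mathbb E\big[\log(\theta(W_w^i)/W_u^i)\big]^+\le C(s^i)+2\omega$.*

### D. Node reductions

Choose independent offsets $o_1,\dots,o_N$, uniform on $[0,\eta]$, and let $r_i$ round up to the grid $o_i+\eta\mathbb Z$. Given $\psi_v$, the *class* $q_v$ of a junction $v$ consists of

- the set $I(v)$ of inputs that reach $v$ in $\mathcal N$, and
- the numbers $q_v^i=\exp r_i(\log W_v^i)$, for $i=1,\dots,N$.

Each terminal forms its own class, with $q_v^i=W_v^i$. All the numbers $q^i_v$ lie in $[\tau/2,4]$.

In a flat sample, put $\hat\theta=\theta$. In any other sample, obtain $\hat\theta$ by rounding both coefficients of $\theta$ up to the set

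$$\{e^{j\eta}:j\in\mathbb Z,\ e^{j\eta}\ge\eta\tau\}.\tag{2}$$

There are poly possible maps $\hat\theta$, each with intercept at most 2 and slope at most 1. Call a sample *idle* if it is flat and $q_u=q_w$, and *active* otherwise.

For fixed offsets, let $Q$ be the number of possible classes, and put

$$\mu_e=\hat c_e\Pr[\text{active}],\qquad \Phi=\sum_e\mu_e,\qquad X_i=\sum_e\hat c_e\,\mathbb E\Big[\log\frac{\hat\theta(q_w^i)}{q_u^i}\Big]^+.$$

**Lemma 5 (Merging).** *On average over the offsets, $Q\le2^k\,\mathrm{poly}$, $\ \Phi\le\mathrm{poly}$, and $X_i\le C(s^i)+3\omega$.*

Turning each class into one junction could create cycles. We therefore turn it into a chain of junctions.

**Lemma 6 (Layering).** *For any offsets, there is a network $\mathcal N_2$ that adds no connections and satisfies*

$$C(s^i)-3\omega\le C_2(s^i)\le X_i+\omega\quad\text{for all }i.$$

*Its size is polynomial in $Q,\Phi,N,k,\rho,R$ and $1/\omega$, and its finite capacities sum to $\Phi$.*

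### E. Reduction procedure

The following steps give the module of Theorem 1. Appendix I-G specifies the parameters.

1. Solve the problem of $\mathcal N$ on a geometric grid of scenarios.
2. Keep a sample of paths (Lemma 3).
3. Defer the small losses and failure probabilities (Lemma 4).
4. Merge by class and arrange the classes in layers (Lemmas 5 and 6).
5. Build a small investment into the default probabilities, so that the new response never exceeds $C$.
6. Convert the network to a module (Lemma 2).

## IV. Network Design Interventions

The nodes in Theorem 1 are synthetic, and their number is exponential in $k$. When the depth is bounded, the defender can instead work with a polynomial number of actual assets. For a set $K$ of internal nodes, let $\mathcal M_K$ be the module obtained by making all other internal nodes fixed.

**Theorem 2 (Assets worth defending).** *For every module with $k$ terminals and sensitivities at most $\rho$, and every $D$, there is a set $K$ of*

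$$O\big(k^2D^2\rho^2R^4/\varepsilon^4\big)$$

*internal nodes such that $\mathcal M_K$ is $(\varepsilon,\tau)$-equivalent to $\mathcal M$ in all hosts of depth at most $D$.*

*With unit-cost real operations, a randomized algorithm finds $K$ in time $\tilde O(m)\,(kD\rho R/\varepsilon)^{O(1)}$, where $m$ counts the nodes and edges of $\mathcal M$. Moreover, some module with $(kD\rho R/\varepsilon)^{O(1)}$ nodes in total is $(2\varepsilon,2\tau)$-equivalent to $\mathcal M$ in these hosts.*

Thus $K$ can be chosen before either the design or the budget is known. The next result gives limits on both theorems. The proofs are in Appendix II.

**Proposition 1 (Limits of reduction).**

*(a) For every even $k$ and every $D\ge3$, there is a module with $\rho=2$ for which the following holds. If $\mathcal M_K$ is $(0.1,0.05)$-equivalent to $\mathcal M$ in hosts of depth at most $D$, then $|K|>k^2(D-2)/8$.*

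*(b) If $\varepsilon=\tau=0$, the size of an equivalent module cannot be bounded, even for $k=2$ and $\rho=1$.*

**In summary,** selecting assets gives a bound that is quadratic in the number of ports and must grow with depth. Removing the dependence on depth requires new nodes, and Theorem 1 provides them.

## V. Applications

### A. Comparing interventions

Consider any family of series, parallel, hybrid and input interventions of the kinds proposed in [1]. Take as ports the entry nodes and the nodes to which additions may be attached, and let the other original nodes form the module. If additions attach to the fixed target, keep a separate copy of the target outside the module. After a common scaling of the losses, each acyclic combination of interventions is a host.

Each design may leave a different budget for investment. Applying Definition 1 twice shows that the best design on the reduced graph has true equilibrium loss at most $e^{2\varepsilon}(\mathrm{OPT}+2\tau)$, where $\mathrm{OPT}$ is the loss of the best design.

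Our proofs change investments outside the module only by raising them at ports or by scaling the whole profile. Outside nodes may therefore share an investment, as the duplicated nodes of a hybrid connection may.

### B. Systems built from several modules

Suppose that a host contains $r$ modules with disjoint interiors and with ports outside all the interiors. Each module can be reduced separately, for example by its supplier. The exchange in the proof of Lemma 2 applies to all of them at once. Substituting all the modules from Theorem 1 therefore preserves the equilibrium loss with accuracy $(r\varepsilon,\tau)$.

## VI. Conclusion and future work

We showed that an acyclic module with few ports and bounded sensitivities can be approximately reduced once for all designs and budgets. Our bounds are worst-case guarantees with unoptimized exponents, and we make no claim about their practical size. The main open question is whether a reduction can be both polynomial in $k$ and independent of depth. It would also be useful to close the gap between $D$ and $D^2$ in Section IV, and to allow entry nodes inside the module.

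## Appendix I: Proofs for Section III

### A. Proof of Lemma 1

(a) Multiply all labels by $e^t$. Since $a_e\ge0$, no tension increases, and the junction labels become at least $\tau$. Now reset the terminals to $s$. This does not raise the output labels, and it lowers the input labels by a factor of at most $e^{2t}$. The arcs leaving inputs have total capacity at most $k$.

(b) Let $U=s$ on the terminals. At junctions, in reverse topological order, put

$$U_u=\max\Big\{\tau,\ \max_{e=(u,w)}\phi_e(U_w)\Big\}.$$

Then $U\le2+A$, and only arcs leaving inputs can have positive tension under $U$.

If $V$ is feasible, so is $\min(V,U)$. Its tension on $e=(u,w)$ is at most $d_e(V)$ when $V_u\le U_u$, and at most 0 otherwise. We may therefore minimize over a compact box, on which the cost is lower semicontinuous. For $\mathcal N$, we have $A\le1$ and $\operatorname{cost}(U)\le k\log(3/\tau)$. ∎

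### B. Proof of Lemma 2

The graph $\mathcal G'$ is acyclic, because any passage of a cycle through the new module could be replaced by a path through $\mathcal M$.

Call nonnegative numbers $(V_v,Z_v)$ a *certificate* for $\mathbf x$ if

$$V_v\ge p_v(x_v)(L_v+Z_v),\qquad Z_v\ge V_w\quad\text{for every edge }(v,w).$$

In the least certificate, $V_v$ is the largest expected loss of a path starting at $v$. Hence the largest entry value of any certificate bounds $\mathbf L(\mathbf x)$. Adding $\tau$ to all the numbers in a certificate gives another certificate.

Take any profile in $\mathcal G$, spending $b$ inside $\mathcal M$, and add $\tau$ to its least certificate. The values $Z_u$ at inputs and $V_w$ at outputs form a scenario $s$. Labelling $v^-$ by $V_v$ and $v^+$ by $Z_v$ shows that $C(s)\le b$, so $C'(s)\le b$. Take an optimal labelling of the new network, and divide $c_ed_e^+$ equally among the nodes of each arc $e$. Together with the unchanged outside values, this gives a certificate in $\mathcal G'$. Thus

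$$\mathbf L^*_{\mathcal G'}(B)\le\mathbf L^*_{\mathcal G}(B)+\tau.$$

Applied to $\mathbf x=0$, this argument shows that least certificates in $\mathcal G'$ are at most $1+\tau$ at the ports. After adding $\tau$, they give scenarios in $[\tau,2]^k$, so we can make the reverse exchange.

Start from an optimal profile in $\mathcal G'$, and regard the guards as extra nodes of $\mathcal G$ with $p^0=\kappa=1$ and $L=0$. The exchange gives a profile with loss at most $\mathbf L^*_{\mathcal G'}(B)+\tau$. Its spending on internal nodes and guards exceeds the former spending in the module by at most $\delta$.

Withdraw the excess from these nodes, which multiplies the loss by at most $e^{\rho\delta}$. Finally, move each guard's investment to its port. Since ports have sensitivity at least 1, no path loss increases. ∎

### C. Proof of Lemma 3

All capacities of $\mathcal N$ are at least $1/\rho$, so Lemma 1(b) gives

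$$\sum_e(d_e^i)^+\le T:=\rho kR.$$

Put $\zeta=\omega/(4kN^2T)$.

*Dual flows.* Fix $i$ and omit it from the notation. In the variables $y=\log V$, the tension is $f_e(y_w)-y_u$, where $f_e(t)=\log\phi_e(e^t)$ is convex and $f_e'(y_w)=\gamma_e$. Thus $C(s)$ is the value of a convex program. Slater's condition holds, since junction labels can be chosen arbitrarily large in reverse topological order.

The KKT conditions give finite multipliers $0\le F_e\le c_e$ such that $\sum_eF_ed_e=C(s)$, and $d_e\ge0$ whenever $F_e>0$. At each junction $v$, they also give

$$\sum_{e\text{ leaving }v}F_e\ \le\ F_v^{\rm in}:=\sum_{e\text{ entering }v}\gamma_eF_e,$$

with equality unless $V_v=\tau$.

*Sampling.* For an input $u$, let $F_u\le1$ be the multiplier of its guard. If $F_u>0$, draw a path that starts with this guard. At a junction $v$, the path continues along $e$ with probability $F_e/F_v^{\rm in}$ and stops with the remaining probability. It also stops at outputs.

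Give each arc of the path a weight $g(e)$, equal to the product of the $\gamma$'s of the preceding arcs. Arcs off the path have weight 0. Induction in topological order gives

$$\sum_uF_u\,\mathbb E_u[g(e)]=F_e.$$

Truncate each path before its first arc of weight less than $\zeta$. This lowers the sum above by at most $k\zeta$. Draw $\lceil\zeta^{-2}\rceil$ independent truncated paths from each such input, and let $\hat F_e$ be the same sum with sample means in place of expectations. Then $\hat F_e\le k$ and $\mathbb E|\hat F_e-F_e|\le2k\zeta$. On input guards, $\hat F_e=F_e$.

Do this for every scenario. Fix an outcome for which

$$\sum_{i,j,e}|\hat F_e^j-F_e^j|\,(d_e^i)^+\le2k\zeta N^2T=\omega/2.\tag{3}$$

Keep the sampled paths and put $\hat c_e=\max_j\hat F_e^j$. This gives a network satisfying (a). Since $\hat c_e\le c_e+\sum_j|\hat F_e^j-F_e^j|$, inequality (3) gives the upper bound in (c).

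*The lower bound in (c).* Fix $i$ again, and let $V'\le3$ be optimal for $s^i$ in $\mathcal N_1$. Put $\Delta=\log V'-y$. Then $|\Delta|\le R$, and $\Delta=0$ at the terminals. By convexity,

$$d_e(V')-d_e\ge\gamma_e\Delta_w-\Delta_u.$$

Multiply by $g(e)$ and sum along a path sampled for $s^i$. The right side telescopes to $g_{\rm end}\Delta_z$, where $z$ is the last vertex and $g_{\rm end}$ is the product of all the $\gamma$'s on the path. Either $z$ is an output, or $V_z=\tau$, or $g_{\rm end}<\zeta$. In each case, $g_{\rm end}\Delta_z\ge-\zeta R$. By (3),

$$C_1(s^i)\ge\sum_e\hat F_ed_e(V')\ge\sum_e\hat F_ed_e-k\zeta R\ge C(s^i)-\omega.$$

*Lengths.* Consider a path sampled for $s^j$, and let all sums run over its arcs other than the last. On this path $d_e^j\ge0$, and the last arc has weight at least $\zeta$. Hence (1) gives

$$\sum\log(1/b_e)\le R+\log(1/\zeta).$$

Summing (1) for an arbitrary $i$ now gives

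$$\sum\log\frac1{\gamma_e^i}+\sum(-d_e^i)^+\le T_1:=T+2R+\log\frac1\zeta.$$

Using (1) once more, $\sum|y_u^i-y_w^i|\le2T_1$. Therefore $\sum\sigma_e\le4NT_1$, which proves (b). ∎

### D. Proof of Lemma 4

Write $\phi_e(\psi_w(t))=\alpha'+e^{-\beta'}t$, where $\alpha'=\phi_e(\alpha_w)$ and $\beta'=\beta_w+\log(1/b_e)$. We will ensure that $\beta_u\le\beta'$, and we define

$$\theta(t)=e^{\beta_u}(\alpha'-\alpha_u)^++e^{\beta_u-\beta'}t.$$

This map satisfies (a). Its slope is at most 1, and its intercept is at most $e^\lambda(1+3\lambda)\le3/2$.

On a guard, one of $\psi_u,\psi_w$ is deterministic, and $\beta_u\le\beta'$ holds automatically. On any other arc, we couple the $\beta$'s and the $\alpha$'s independently, as follows.

Put $\beta_u=\beta'\bmod\lambda$. This is uniform on $[0,\lambda]$ and at most $\beta'$. It differs from $\beta'$ with probability at most $\sigma_e/\lambda$.

Next, $\alpha'$ is uniform on $[a_e,a_e+h]$, where $h=b_e\lambda m_w$. So $\alpha''=\alpha'\bmod h$ is uniform on $[0,h]$ and at most $\alpha'$. If $\sigma_e\le1$, then

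$$\Pr[\alpha''\ne\alpha']\le\frac{a_e}h=\frac{\max_i(1/\gamma_e^i)-1}\lambda\le\frac{2\sigma_e}\lambda.$$

Couple $\alpha_u$ maximally with $\alpha''$. They differ with probability at most $|\log(h/(\lambda m_u))|\le\sigma_e$.

A union bound proves (b) when $\bar\sigma_e<1$, and (b) is trivial otherwise. On every arc, we also have $\Pr[\alpha_u>\alpha']\le\bar\sigma_e$.

For (c), fix $i$. If $\alpha_u\le\alpha'$, then

$$\frac{\theta(W_w^i)}{W_u^i}=\frac{\phi_e(V_w^i)-\alpha_u}{V_u^i-\alpha_u}.$$

The function $t\mapsto\log(e^t-\alpha_u)$ has derivative at most $1/(1-\lambda)$ for $e^t\ge V_u^i$. So the positive part of the logarithm of this ratio is at most $(1+2\lambda)(d_e^i)^+$.

If $\alpha_u>\alpha'$, the numerator is instead $\phi_e(V_w^i)-\alpha'$, and the logarithm is at most $d_e^i+2\lambda$. The sum in (c) is therefore at most

$$(1+2\lambda)\operatorname{cost}_1(V^i)+2\lambda\Gamma\le C(s^i)+2\omega.\qquad∎$$

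### E. Proof of Lemma 5

*Classes.* Put $r=\eta/(6N)$. By Lemma 3(b), the vectors $y_v=(y_v^1,\dots,y_v^N)$ of the junctions can be covered by $\Lambda(\Lambda/r+2)$ balls of radius $r$ in the maximum norm. Write $\alpha_v=t\lambda m_v$ with $t\in[0,1]$. Then

$$\log W_v^i=\beta_v+y_v^i+\log\big(1-\lambda t\,e^{\min_jy_v^j-y_v^i}\big).$$

This is 3-Lipschitz in $(y_v,t,\beta_v)$ for the maximum norm. Hence all possible vectors $\log W_v$ lie in at most $\Lambda(\Lambda/r+2)(1+1/r)^2$ cubes of side $\eta/N$.

On such a cube, $r_i$ takes two values with probability $1/N$ and one value otherwise, independently over $i$. The expected number of rounded vectors per cube is $(1+1/N)^N<3$. There are at most $2^k$ sets $I(v)$, so the mean of $Q$ is at most $2^k\,\mathrm{poly}$.

*Active capacity.* Consider a flat sample of an arc with $\bar\sigma_e<1$. Then $W_w^i=\psi_u^{-1}(\phi_e(V_w^i))$. By (1), $\phi_e(V_w^i)\ge V_u^i/3$, whereas $\alpha_u\le V_u^i/16$. It follows that

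$$|\log W_u^i-\log W_w^i|\le2|d_e^i|\le2\sigma_e.$$

Thus the rounded vectors of $u$ and $w$ differ with probability at most $2N\sigma_e/\eta$.

The classes can also differ because $I(u)\ne I(w)$. Since $I$ can only grow along a path, this happens on at most $k\Lambda$ arcs, each of capacity at most $k$. By Lemma 4(b), the mean of $\Phi$ is at most $(4/\lambda+2N/\eta)\Gamma+k^2\Lambda$.

*Cost.* For all real $t$ and $t'$, the mean of $(r_i(t)-r_i(t'))^+$ is $(t-t')^+$. So rounding does not change the mean cost of a flat sample.

In any other sample, $q_w^i\le4$ and $q_u^i\ge\tau/2$ give

$$\hat\theta(q_w^i)\le e^\eta\big(\theta(q_w^i)+5\eta\tau\big)\le e^\eta\big(e^\eta\theta(W_w^i)+10\eta\,q_u^i\big).$$

Since $q_u^i\ge W_u^i$, the positive part of its tension rises by at most $12\eta$. The total increase is at most $12\eta\cdot4\Gamma/\lambda=\omega$, and Lemma 4(c) completes the proof. ∎

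### F. Proof of Lemma 6

*Construction.* Let $\chi>0$. Split a topological order of the junctions of $\mathcal N_1$ greedily into consecutive blocks $1,\dots,J$. Make each block as long as possible subject to $\sum\mu_e\le\chi$, where the sum is over arcs with both ends in the block. For every block but the last, the arcs with tail in the block have $\sum\mu_e>\chi$. Thus $J\le1+\Phi/\chi$.

Choose $\chi$ so that $\chi Q\log(6J/\tau)\le\omega$. This is possible with $1/\chi$ polynomial in $Q,\Phi,R$ and $1/\omega$. Let $j(v)$ be the block of $v$, with $j(v)=0$ for inputs.

The network $\mathcal N_2$ has a junction $(q,j)$ for each nonterminal class $q$ and each $1\le j\le J+1$. For a terminal class, $(q,j)$ denotes the terminal itself. There are two kinds of arcs.

- For each nonterminal class $q$, an identity arc of infinite capacity joins $(q,j)$ to $(q,j+1)$.
- For each arc $e=(u,w)$ of $\mathcal N_1$ and each triple $(q_u,q_w,\hat\theta)$, an arc with map $\hat\theta$ joins $(q_u,j(u))$ to $(q_w,j(u)+1)$. Its capacity is $\hat c_e$ times the probability of an active sample with this triple.

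Omit arcs of capacity zero, and merge parallel finite-capacity arcs with equal maps by adding their capacities. The result is acyclic and has the stated size and total capacity. The capacity leaving each input is unchanged. The sets $I(\cdot)$ can only grow along its arcs, so it adds no connections.

*Upper bound.* Label each $(q,j)$ by $q^i$. This labelling has cost $X_i$. Lemma 1(a) with $t=2\lambda$ gives $C_2(s^i)\le X_i+4k\lambda\le X_i+\omega$.

*Lower bound.* Let $U$ be optimal for $s^i$ in $\mathcal N_2$. By Lemma 1(b), we may assume that $\tau\le U\le6J$. The arcs of infinite capacity make $U_{q,j}$ nonincreasing in $j$.

For a vertex $v$ of $\mathcal N_1$, let $U_v=U_{q_v,j(v)}$, or $U_v=s_v^i$ if $v$ is a terminal. This depends only on $\psi_v$. Define a labelling $V'$ of $\mathcal N_1$ by

$$\log V'_v=\mathbb E\log\psi_v(U_v).$$

The distribution of $\psi_v$ is the same in the coupling of every arc at $v$. So Jensen's inequality for $f_e$ gives

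$$d_e(V')\le\mathbb E\log\frac{\phi_e(\psi_w(U_w))}{\psi_u(U_u)}\le\mathbb E\log\frac{\psi_u(\hat\theta(U_w))}{\psi_u(U_u)}\le\mathbb E\Big[\log\frac{\hat\theta(U_w)}{U_u}\Big]^+.$$

The second inequality uses Lemma 4(a) and $\hat\theta\ge\theta$. The third uses $\alpha_u\ge0$. We bound the last integrand in three cases.

- In an idle sample it is zero, because $q_u=q_w$ and $j(w)\ge j(u)$.
- In an active sample with $j(w)>j(u)$, or with $w$ an output, it is at most the positive part of the tension of the corresponding arc of $\mathcal N_2$.
- In an active sample with $j(w)=j(u)=j$, it exceeds that amount by at most $\Delta_j=\max_q\log(U_{q,j}/U_{q,j+1})$.

Telescoping along each chain gives $\sum_j\Delta_j\le Q\log(6J/\tau)$. Therefore

$$\operatorname{cost}_1(V')\le C_2(s^i)+\chi\sum_j\Delta_j\le C_2(s^i)+\omega.$$

Lemma 1(a) applies to $V'$ with $t=\lambda$, and gives $C_1(s^i)\le C_2(s^i)+2\omega$. Lemma 3(c) completes the proof. ∎

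### G. Proof of Theorem 1

Put $\delta=\varepsilon/\rho$ and $t=\delta/(12k)$. Choose a geometric grid in $[\tau,2]$ that contains both endpoints and has ratio at most $e^t$. Let $s^1,\dots,s^N$ be all scenarios with coordinates on this grid. We can take $N=O(k\rho R/\varepsilon)^k$. Set $\omega=\delta/(56N(N+1))$ and $\omega'=28N\omega$.

By Lemma 6, each variable $X_i-C(s^i)+4\omega$ is nonnegative. By Lemma 5, its mean is at most $7\omega$. Markov's inequality gives offsets for which $Q$, $\Phi$ and the sum of these variables are each at most four times their mean. For these offsets, the size of $\mathcal N_2$ and the number $\Phi$ are $(k\rho R/\varepsilon)^{O(k)}$, and

$$|C_2(s^i)-C(s^i)|\le\omega'\quad\text{for all }i.$$

Let $U^i$ be optimal for $s^i$ in $\mathcal N_2$. Choose numbers $0\le\xi_e^i\le d_e(U^i)^+$ with $\sum_ec_e\xi_e^i=\min\{\omega',C_2(s^i)\}$. Let $\xi_e=\sum_i\xi_e^i$, and add $2t$ to it if $e$ leaves an input. Multiply each map $\phi_e$ by $e^{-\xi_e}$, which lowers its tension by $\xi_e$. Let $C'$ be the resulting response.

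Given any scenario $s$, round its inputs up and its outputs down to a grid scenario $s^i$. Then $C(s^i)\le C(s)$. Apply Lemma 1(a) to $U^i$. The added $2t$ absorbs the increases in tension, so

$$C'(s)\le(C_2(s^i)-\omega')^+\le C(s^i)\le C(s).$$

In the other direction, $\sum_ec_e\xi_e\le N\omega'+2kt$. By Lemma 1(a), each of $C$ and $C_2$ changes by at most $2kt$ between $s$ and $s^i$. Hence

$$C'(s)\ge C_2(s)-N\omega'-2kt\ge C(s)-(N+1)\omega'-6kt=C(s)-\delta.$$

Lemma 2 now gives an $(\varepsilon,\tau)$-equivalent module. Its number of nodes is at most $\Phi$ plus the number of vertices and arcs of $\mathcal N_2$. ∎

## Appendix II: Proofs for Section IV

### A. Proof of Theorem 2

We use the following result of He, Li and Wahlström [10, Theorem 19]. In a directed acyclic graph with terminal sets $S$ and $T$, some set $P$ of $O(|S\cup T|^2)$ vertices contains a minimum $(X,Y)$-vertex cut for all $X\subseteq S$ and $Y\subseteq T$. Cuts may contain terminals. A randomized algorithm finds $P$ in time nearly linear in the size of the graph, times $|S\cup T|^{O(1)}$.

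In this proof, put

$$\eta=\frac\varepsilon{6D},\qquad M=\Big\lceil\frac{2\rho R}\varepsilon\Big\rceil,\qquad J=\Big\lceil\frac R\eta\Big\rceil+3D+1,\qquad \Omega=kMJ+1.$$

The *level* of a number $t$ is $\ell(t)=\eta^{-1}\log(t/\tau)$. For a map $\phi_e$ and an integer $n\ge0$, put $\bar f_e(n)=\lceil\ell(\phi_e(\tau e^{n\eta}))\rceil^+$.

*The level graph.* For each junction $v$ of $\mathcal N$ and each $1\le j\le J$, create a group $(v,j)$ of $\Omega$ vertices. It represents the statement that $v$ has level at least $j$. Create one more group of $\Omega$ vertices, the *ground*, which serves as $(v,0)$ for every $v$. To *join* two sets means to add all edges from the first to the second. Join $(v,j)$ to $(v,j+1)$ for $1\le j<J$.

For an arc $e=(u,w)$ and $1\le j\le J$, let $\pi_e(j)$ be the least $n\in\{0,\dots,J\}$ with $\bar f_e(n)\ge j$. If it exists, create a *bundle* $(e,j)$ of $\min\{\lceil Mc_e\rceil,\Omega\}$ vertices. Join $(u,j)$ to the bundle, and join the bundle to $(w,\pi_e(j))$. For a guard, omit the join at the terminal end.

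This graph is acyclic. Let $S$ consist of the bundles of the input guards. Let $T$ consist of the bundles of the output guards and the ground. Then $|S\cup T|=O(kMJ)$.

Obtain $P$ from the cited result, and let $K$ be the set of internal nodes whose arcs have a bundle meeting $P$. The bounds on $|K|$ and on the running time follow. Restricting the defender cannot lower the loss, so only the first inequality of Definition 1 needs proof.

*From a defense to a cut.* Fix a host of depth at most $D$ and an optimal profile $\mathbf x$ for budget $B$, spending $b$ inside $\mathcal M$. Let $(V,Z)$ be its least certificate plus $\tau$, and let $h(v)$ be the largest number of nodes on a path starting at $v$. For every node of the host, put

$$n(v^-)=\lceil\ell(V_v)\rceil+2h(v),\qquad n(v^+)=\lceil\ell(Z_v)\rceil+2h(v)-2.$$

Then $n(v^+)\ge n(w^-)$ on every edge $(v,w)$. Since $\phi_v(e^tZ)\le e^t\phi_v(Z)$ for $t\ge0$, we also have

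$$\bar f_v(n(v^+))-n(v^-)\le\kappa_vx_v/\eta.\tag{4}$$

So the numbers $\tau e^{n\eta}$ form a certificate for $\mathbf x$. Its entry values are at most $e^{\varepsilon/2}(\mathbf L^*_{\mathcal G}(B)+\tau)$.

Give each input $u$ the level $n(u)=n(u^+)$, and each output $w$ the level $n(w)=n(w^-)$. Let $X$ consist of the input bundles with $j>n(u)$. Let $Y$ consist of the ground and the output bundles with $j\le n(w)$.

A path from $X$ to $Y$ starts at a false statement about $n$ and ends at a true one. Joins from $(v,j)$ to $(v,j+1)$ preserve falsehood. The path must therefore cross a bundle $(e,j)$ with $n(u)<j\le\bar f_e(n(w))$. These bundles form a cut. Since $\lceil Mc_e\rceil\le(M+\rho)c_e$, inequality (4) bounds its size by $(M+\rho)b/\eta$.

*From a cut to a defense.* Take a minimum $(X,Y)$-cut $C^*\subseteq P$. Since $|C^*|\le|X|<\Omega$, every group has a vertex outside $C^*$. For a junction $v$, let $n'(v)$ be the largest $j\ge0$ such that $(v,j)$ reaches $Y$ while avoiding $C^*$. Keep $n'=n$ at the terminals.

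If $n'(v)>0$, then $n'(v)\le\bar f_e(n'(w))$ for some arc $e=(v,w)$. Follow such arcs until an output or level 0 is reached. At most $D$ maps are rounded on the way, and the losses sum to at most 1. Hence, for every arc $e=(u,w)$,

$$\tau e^{\eta\bar f_e(n'(w))}\le e^{D\eta}\big(1+2e^{(2D+1)\eta}\big),$$

and so $\bar f_e(n'(w))\le J$.

If $n'(u)<j\le\bar f_e(n'(w))$, the bundle $(e,j)$ therefore exists. It lies wholly in $C^*$, since otherwise $(u,j)$ or $X$ would reach $Y$. In particular, it has fewer than $\Omega$ vertices, so its size is $\lceil Mc_e\rceil$.

Invest $\eta c_e(\bar f_e(n'(w))-n'(u))^+$ on each arc $e$. This uses only $K$ and the guards, and costs at most

$$\eta|C^*|/M\le(1+\rho/M)\,b.$$

The levels $n'$ inside and $n$ outside give a certificate. Move the guards' investments to the ports, as in Lemma 2. With $t=\rho/M$, the resulting profile $\mathbf x'$ costs at most $(1+t)B$. Its loss is at most

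$$H:=e^{\varepsilon/2}\big(\mathbf L^*_{\mathcal G}(B)+\tau\big).$$

Apply Hölder's inequality on each path, using $\mathbf L(0)\le1$. Since $H\ge\tau$,

$$\mathbf L\big(\mathbf x'/(1+t)\big)\le H^{1/(1+t)}\le H\tau^{-t}\le e^{\varepsilon/2}H.$$

This proves the equivalence.

*Removing the other nodes.* Consider a path of internal nodes outside $K$. It acts as a map $a+bt$ with $a,b\le1$. Round both coefficients up to the set (2), with the present $\eta$.

For each ordered pair of nodes in $K$ or terminals, replace all such paths between them by one fixed node per distinct rounded map. Do the same, using nodes without successors, for such paths that leave a node of $K$ or an input and then stop. The result has $(kD\rho R/\varepsilon)^{O(1)}$ nodes and adds no connections.

Rounding lowers no loss. By induction from the end of a path, $h$ rounded segments raise its loss from $V\le1$ to at most $e^{h\eta}(V+2h\eta\tau)$. Since $h\le D$, the new module is $(2\varepsilon,2\tau)$-equivalent to $\mathcal M$ in these hosts. ∎

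### B. Proof of Proposition 1

(a) As in the quadratic lower bound for cuts [9], [10], we use a separate gadget for each pair of terminals. Take $k/2$ inputs and $k/2$ outputs, and put $n=D-2$. Connect each input to each output through its own sequence of $n$ layers, with all edges between consecutive layers. Each layer has two nodes with $L=0$ and $\kappa=2$. One has $p^0=1$ and the other has $p^0=e^{-1/n}$.

For a given pair, consider the host in which the ports have $p^0=\kappa=1$, the chosen input is the only entry, and the chosen output carries the only loss, equal to 1. Let $B=1/2$. Investing $1/(2n)$ in each node of this gadget with $p^0=1$ gives loss $e^{-1}$.

Suppose that $K$ has at most $n/2$ nodes in this gadget. A layer with investments $x$ and $x'$ contributes

$$\min\{2x,\ 1/n+2x'\}\le x+x'+1/(2n)$$

to $-\log\mathbf L$, and a layer that misses $K$ contributes nothing. A port contributes its investment. Thus the loss is at least $e^{-3/4}$, which exceeds $e^{0.1}(e^{-1}+0.05)$. So each of the $k^2/4$ gadgets contains more than $n/2$ nodes of $K$.

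(b) Choose distinct $t_1,\dots,t_n\in(1/2,1)$. Place $n$ parallel nodes between one input and one output, with $\kappa_j=1$, $p_j^0=t_j$ and $L_j=(1-t_j^2)/(4t_j)$. Let the ports have $p^0=\kappa=1$. Make the input the entry node, with loss 0, and give the output loss $z\in[1/4,1/2]$. Then

$$\mathbf L^*(0)=\max_j\big\{(1-t_j^2)/4+t_jz\big\}.$$

The $j$th term is the unique maximum at $z=t_j/2$, so this function of $z$ has $n$ linear pieces. A replacement with $m$ internal nodes gives at most $2^{m+1}$ attack paths, and the loss of each is affine in $z$. Exact equivalence therefore forces $m\ge\log_2n-1$. ∎
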